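# ON THE CRITICAL ENTROPY INDEX FOR MAXIMUM LIKELIHOOD ESTIMATION IN CONDITIONALLY PARAMETRIC MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficiency of maximum likelihood in semiparametric models is usually proved under an entropy bound $O(\varepsilon^{-1/\alpha})$ with $\alpha>1/2$. We ask when such a bound is needed. Consider a smooth, identifiable parametric family whose nuisance parameter is an unknown function of a covariate. Let $\alpha^*$ be the infimum of those $\alpha$ for which the maximum likelihood estimate of the parameter of interest is $\sqrt n$-consistent over every compact class of nuisance functions with $L_2$ bracketing entropy $O(\varepsilon^{-1/\alpha})$. We prove that $\alpha^*$ is $0$, $1/2$ or $\infty$, and we characterize each case. The value $0$ occurs exactly when the conditional mean of the score, given the minimal sufficient statistic for the nuisance parameter, is free of that parameter. In a general semiparametric model, this property makes maximum likelihood efficient under compactness, continuity, moment and identifiability conditions, with no entropy bound and no rate of convergence. For families that are exponential in a scalar nuisance parameter, the classification also holds for $L_\infty$ entropy, and we find the exact worst-case rate for every $\alpha\ne1/2$.

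*Key words and phrases.* Maximum likelihood, entropy, efficiency, orthogonality, sufficiency, semiparametric.

## 1. Introduction

Suppose that $Y_1,\dots,Y_n$ are independent with common density $p_{\theta_0,\lambda_0}$. Here $\theta\in\Theta\subset\mathbb R^k$ is the parameter of interest, and the nuisance parameter $\lambda$ ranges over a possibly infinite dimensional set $\Lambda$. Put $l_{\theta,\lambda}=\log p_{\theta,\lambda}$ and $\gamma_n(\theta,\lambda)=E_nl_{\theta,\lambda}$, where $E_n$ is the sample average. Following Wong and Severini (1991), we call $(\hat\theta_n,\hat\lambda_n)$ an $\varepsilon_n$-MLE if $\gamma_n(\hat\theta_n,\hat\lambda_n)\ge\sup\gamma_n-\varepsilon_n$. Throughout, $\varepsilon_n=o(n^{-1})$.

For consistency, the only restriction needed on the size of $\Lambda$ is compactness [Wald (1949)]. Efficiency appears to need much more. Wong and Severini assumed that the scores have $L_\infty$ entropy $O(\varepsilon^{-1/\alpha})$ with $\alpha>1/2$. They derived the rate $n^{-\alpha/(2\alpha+1)}$ and, under further conditions, the efficiency of $\hat\theta_n$. The value $1/2$ enters twice. Above it the scores obey a uniform central limit theorem, and the squared error of $\hat\lambda_n$ is $o_p(n^{-1/2})$. For functions of $d$ variables with $p$ bounded derivatives we have $\alpha=p/d$, so the requirement is severe when $d$ is large.

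Is the threshold $1/2$ a property of maximum likelihood, or of the proof? One might expect a whole scale of answers. For estimating equations with sample splitting, orthogonality of order $j$ lowers the required nuisance rate to $o(n^{-1/(2j+2)})$ [Mackey, Syrgkanis and Zadik (2018)]. We show that, in the worst case over $\Lambda$, maximum likelihood has no such scale.

The setting for this result is a conditionally parametric model. The observation is $Y=(X,Z)$, where $X$ is uniform and, given $X=x$, $Z$ has density $p(z;\theta,\lambda(x))$. The *base family* $p(z;\theta,\eta)$ is smooth and identifiable, with nonsingular information and compact parameter set. The *critical index* $\alpha^*$ is the infimum of those $\alpha$ for which $\hat\theta_n$ is $\sqrt n$-consistent over every compact $\Lambda$ with $L_2$ bracketing entropy $O(\varepsilon^{-1/\alpha})$.

Two properties of the base family determine $\alpha^*$. One is the vanishing of the cross information $i_{\theta\eta}$, which is the condition of Stein (1956). The other, Condition S, is stronger. It requires the conditional mean of the $\theta$-score, given the minimal sufficient statistic for $\eta$, to be free of $\eta$. Theorem 2 gives the following classification.

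| Base family | $\alpha^*$ |
|---|---|
| (a) Condition S holds | $0$ |
| (b) $i_{\theta\eta}\equiv0$, but Condition S fails | $1/2$ |
| (c) $i_{\theta\eta}\not\equiv0$ | $\infty$ |

Thus in an orthogonal model the threshold $1/2$ is either sharp or altogether unnecessary. The distinction cannot be read from the bias of the scores. The mean of a gamma law and the mean of a negative binomial law both have scores that are exactly unbiased at every value of the shape parameter. The first has $\alpha^*=0$ and the second has $\alpha^*=1/2$.

Case (a) follows from Theorem 1, which is not restricted to conditionally parametric models. Under Condition S, assumptions of Wald's type on the log-likelihood and its first $\theta$-derivative already imply efficiency. This remains so for penalties and sieves, however slowly their approximation error vanishes. The proof does not control the scores uniformly in $\lambda$. It bounds the gradient of the profile likelihood at one $\theta$ at a time, by conditioning, and then integrates over $\theta$.

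We turn to earlier work. The general theorems of Shen (1997) and Murphy and van der Vaart (2000) retain a stochastic equicontinuity or Donsker condition. So does the treatment of mixture models by van der Vaart (1996), although there exact unbiasedness removes the need for a rate.

Such conditions have been avoided mainly by changing the estimate. One may split the sample [Bickel (1982), Chernozhukov et al. (2018)], or use moments that are insensitive to the nuisance parameter [Bonhomme, Jochmans and Weidner (2026)]. Chen, Syrgkanis and Austern (2022) replace the Donsker condition by leave-one-out stability and keep the $n^{-1/4}$ rate.

The closest precedents for Theorem 1 are van der Vaart (1988) and Forrester, Hooper, Peng and Schick (2003). They use conditioning to dispense with sample splitting for estimates built from a suitably estimated score; see also Lindsay (1983). We take that idea from them and apply it to the global maximizer of the likelihood. The use of a Sobolev inequality to control a likelihood field goes back to Ibragimov and Has'minskii (1981). Conditionally parametric models were studied by Severini and Wong (1992). Our lower bounds draw on the incidental parameter bias of Neyman and Scott (1948), and on the example of a slowly converging minimum contrast estimate in Birgé and Massart (1993).

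Section 2 states the results, Section 3 treats examples, and Section 4 gives the proofs.

## 2. Main results

### 2.1. Regularity conditions

Let $\Theta$ be a closed ball in $\mathbb R^k$ with $\theta_0$ in its interior, and let $\Lambda$ be a compact metric space. The $p_{\theta,\lambda}$ are positive densities with respect to a $\sigma$-finite measure $\mu$ on a standard Borel space. A dot denotes the gradient in $\theta$. We write $p_0$, $\dot l_0$ and $E$ for the density, score and expectation at $(\theta_0,\lambda_0)$.

**Condition A1.** For each $y$, both $l_{\theta,\lambda}(y)$ and $\dot l_{\theta,\lambda}(y)$ are continuous on $\Theta\times\Lambda$.

**Condition A2.** The envelope $M=\max_{\theta,\lambda}|\dot l_{\theta,\lambda}|$ satisfies $\sup_{\theta,\lambda}E_{\theta,\lambda}M^q<\infty$ for some $q>\max(2,k)$. Also $E\max_\lambda|l_{\theta_0,\lambda}-l_{\theta_0,\lambda_0}|<\infty$.

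**Condition A3.** $p_{\theta,\lambda}=p_0$ a.e. only if $(\theta,\lambda)=(\theta_0,\lambda_0)$, and $I=E\dot l_0\dot l_0^T$ is nonsingular.

For fixed $\theta$, let $\mathcal G_\theta$ be the $\sigma$-field generated by the ratios $p_{\theta,\lambda}/p_{\theta,\lambda'}$. It is minimal sufficient for $\lambda$. Conditional expectation given $\mathcal G_\theta$ under $p_{\theta,\lambda}$ is therefore the same for all $\lambda$, and we denote it by $E_\theta(\cdot\mid\mathcal G_\theta)$.

**Condition S** (at $\theta$). $E_\theta(\dot l_{\theta,\lambda}-\dot l_{\theta,\lambda'}\mid\mathcal G_\theta)=0$ for all $\lambda,\lambda'$.

We call $\hat\theta_n$ *efficient* if

$$\sqrt n(\hat\theta_n-\theta_0)=I^{-1}\Delta_n+o_p(1),\qquad\Delta_n=\sqrt n\,E_n\dot l_0.\tag{2.1}$$

This is the expansion of an efficient estimate when $\lambda_0$ is known. Whenever we assert (2.1), $\dot l_0$ is orthogonal to the nuisance scores. Hence $I$ is the minimal Fisher information, and $\hat\theta_n$ is regular by Le Cam's third lemma.

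### 2.2. Efficiency without entropy conditions

In this subsection we allow a nonrandom, lower semicontinuous penalty $J_n:\Lambda\to[0,\infty]$. We assume only that $J_n(\lambda_n)\to0$ for some sequence $\lambda_n\to\lambda_0$. Put $\Gamma_n=\gamma_n-J_n$. The choice $J_n=0$ gives maximum likelihood, and a penalty with values $0$ and $\infty$ gives a sieve.

**Theorem 1.** *Suppose that Conditions A1–A3 hold, and that Condition S holds for all $\theta$ near $\theta_0$. If $\Gamma_n(\hat\theta_n,\hat\lambda_n)\ge\max\Gamma_n-\varepsilon_n$, then $\hat\theta_n$ is efficient. Moreover,*

$$2n\Big\{\max_{\theta,\lambda}\Gamma_n(\theta,\lambda)-\max_\lambda\Gamma_n(\theta_0,\lambda)\Big\}\to_D\chi^2_k.$$

**Remarks.** (i) The entropy of $\Lambda$ may grow arbitrarily fast, and $\hat\lambda_n$ may converge arbitrarily slowly. The set $\Lambda$ need not be convex, and $\lambda_0$ need not be an interior point. No derivative in $\lambda$ and no second derivative in $\theta$ is used.

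(ii) By Lemma 2 in Section 4, Condition S holds if the $\theta$-score of every finite mixture over $\lambda$ has mean zero under each component. Thus, subject to A1–A3, the theorem covers models that are convex in $\lambda$ and have unbiased scores. These are the models for which Bickel (1982) constructed adaptive estimates by sample splitting.

### 2.3. Conditionally parametric models

From now on $J_n=0$. Let $H$ be a closed ball in a Euclidean space. Let $p(z;\theta,\eta)$, $(\theta,\eta)\in\Theta\times H$, be positive densities with respect to $\nu$. Write $l_{\theta,\eta}$ for their logarithms and $\bar p(z)=\max_{\theta,\eta}p(z;\theta,\eta)$.

**Condition B1.** For each $z$, $l_{\theta,\eta}(z)$ is three times continuously differentiable on $\Theta\times H$. Its derivatives of orders one to three are bounded by a function $D(z)\ge1$, and $\int D^q\bar p\,d\nu<\infty$ for some $q>\max(4,k)$.

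**Condition B2.** Distinct values of $(\theta,\eta)$ give distinct distributions, and the Fisher information matrix of $(\theta,\eta)$ is everywhere nonsingular.

Let $i_{\theta\eta}$ be the off-diagonal block of this matrix. Condition S makes sense for the base family, with $H$ in place of $\Lambda$. It implies $E_{\theta,\eta}\dot l_{\theta,\eta'}=0$, and differentiating in $\eta'$ gives $i_{\theta\eta}=0$. The three cases of the Introduction are thus exclusive and exhaustive.

Let $X$ be uniform on $(0,1]$ and let $p_{\theta,\lambda}(x,z)=p(z;\theta,\lambda(x))$. A class $\Lambda$ of measurable functions from $(0,1]$ to $H$ is *admissible* if the $L_2$ distance makes it a compact metric space in which convergence implies pointwise convergence. Any class of continuous functions that is compact in the supremum norm is admissible. For an admissible class, B1 and B2 imply A1–A3.

The *width* of a subset $\Lambda'\subset\Lambda$ is the $L_2$ norm of $x\mapsto\sup_{\lambda,\lambda'\in\Lambda'}|\lambda(x)-\lambda'(x)|$. We say that $\Lambda$ has *index* $\alpha>0$ if, for some $C$ and all $\varepsilon\in(0,1)$, it can be partitioned into at most $\exp(C\varepsilon^{-1/\alpha})$ sets of width at most $\varepsilon$. This is an $L_2$ bracketing entropy bound. If it holds with the supremum norm in place of the $L_2$ norm, we say that $\Lambda$ has *uniform index* $\alpha$.

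We say that the error *reaches the order* $b_n$ if there are $c>0$ and a subsequence along which $P(|\hat\theta_n-\theta_0|\ge cb_n)\to1$ for every $\varepsilon_n$-MLE. Put

$$r_n=\max\{n^{-\alpha/(2\alpha+1)},\,n^{-\alpha/2}\}.$$

**Theorem 2.** *Suppose that Conditions B1 and B2 hold. All classes below are admissible, and $(\hat\theta_n,\hat\lambda_n)$ is any $\varepsilon_n$-MLE.*

*(a) Suppose that the base family satisfies Condition S at every interior $\theta$. Then $\hat\theta_n$ is efficient for every class and every true value.*

*(b) Suppose that $i_{\theta\eta}\equiv0$, but Condition S fails at some interior $\theta$.*

- *On a class of index $\alpha>1/2$, $\hat\theta_n$ is efficient. On a class of index $\alpha<1/2$, $\hat\theta_n-\theta_0=O_p(n^{-\alpha})$.*
- *For every $\alpha\le1/2$ there are a class of index $\alpha$ and a true value at which $\sqrt n(\hat\theta_n-\theta_0)$ does not converge in law to $N(0,I^{-1})$. If $\alpha<1/2$, the error there reaches the order $n^{-2\alpha/(2\alpha+1)}$.*

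*(c) Suppose that $i_{\theta\eta}\not\equiv0$.*

- *On a class of index $\alpha\ne1/2$, $\hat\theta_n-\theta_0=O_p(r_n)$.*
- *For every $\alpha>0$ there are a class of uniform index $\alpha$ and a true value at which the error reaches the order $r_n$.*

*Consequently $\alpha^*$ equals $0$, $1/2$ and $\infty$ in the three cases.*

**Remarks.** (i) The upper bounds in (b) and (c) follow from standard empirical process arguments. The main content is (a) together with the lower bound in (b). Any violation of Condition S, of however high an order, restores the full requirement $\alpha>1/2$.

(ii) The lower bounds concern the worst class of a given index. The classes we construct are countable sets of step functions, and we do not claim that a given class, such as a Hölder ball, is equally bad.

(iii) Part (c) does not conflict with Wong and Severini (1991), who also assume local convexity and a condition on the least favorable direction. It shows that entropy bounds of this form cannot replace such assumptions. Since the parameter space is a product $\Theta\times\Lambda$, the classification depends on how $\eta$ is parametrized.

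### 2.4. Exponential families

In general, part (b) leaves a gap between the upper and lower rates, and its lower bound is proved only for bracketing entropy. Both limitations disappear when $\eta$ is real and

$$l_{\theta,\eta}(z)=\psi(\theta,\eta)T_\theta(z)-A(\theta,\eta)+h_\theta(z),\tag{2.2}$$

with $\psi$ and $T_\theta$ real valued.

**Theorem 3.** *In case (b) of Theorem 2, suppose that $\eta$ is real and (2.2) holds. For every $\alpha\le1/2$ there are an admissible class of uniform index $\alpha$ and a true value at which $\sqrt n(\hat\theta_n-\theta_0)$ does not converge in law to $N(0,I^{-1})$. If $\alpha<1/2$, the error there reaches the order $n^{-\alpha}$.*

For these families, with either notion of entropy and any $\alpha\ne1/2$, the exact worst-case rates in cases (a), (b) and (c) are therefore

$$n^{-1/2},\qquad\max(n^{-1/2},r_n^2),\qquad r_n.$$

The nuisance rate enters to the first power, to the second power, or not at all.

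## 3. Examples

**Example 1** (Symmetric location). Let $p_{\theta,\lambda}(y)=\exp\lambda(y-\theta)$ on $\mathbb R^k$. Fix constants $L,C,c>0$ and an arbitrary modulus of continuity. Let $\Lambda$ consist of the even log-densities such that $e^{\lambda(y)}\le Ce^{-c|y|}$, $|\nabla\lambda|\le L$, and $\nabla\lambda$ has that modulus.

By the Arzelà–Ascoli theorem, $\Lambda$ is compact under locally uniform convergence of $\lambda$ and $\nabla\lambda$. Conditions A1–A3 are easily checked, with $M\le L$. The reflection $y\mapsto2\theta-y$ preserves every $p_{\theta,\lambda}$, and hence every set in $\mathcal G_\theta$. It reverses the sign of $\dot l_{\theta,\lambda}$, so Condition S holds.

By Theorem 1, the MLE of the center is efficient in every dimension and for every modulus. A Donsker condition on Hölder scores would require more than $1+k/2$ derivatives of $\lambda$. The log-concave class studied by Laha (2021) does not satisfy A1 and A2 and is not covered.

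**Example 2** (Randomized experiments). Let $X$ be uniform on $[0,1]^d$. Let the treatment $W\in\mathbb R^k$ be bounded and independent of $X$, with mean zero and nonsingular covariance. Given $(X,W)$, let $Z-\theta^TW$ have density $e^{\lambda(X,\cdot)}$.

Take any class, closed under locally uniform convergence, in which $\lambda$ and $\partial_z\lambda$ are equicontinuous in $(x,z)$, $|\partial_z\lambda|\le L$ and $e^\lambda\le Ce^{-c|z|}$. Then A1–A3 hold. The likelihood ratios in $\lambda$ depend only on $(X,Z-\theta^TW)$, which is independent of $W$ under $\theta$. Since
$$\dot l_{\theta,\lambda}=-W\,\partial_z\lambda(X,Z-\theta^TW),$$
Condition S holds. Joint maximization of the likelihood on a single sample thus estimates the treatment effect efficiently, whatever the fixed number $d$ of covariates.

In the remaining examples, $\Theta$ and $H$ are compact intervals inside the natural ranges of the parameters. Conditions B1 and B2 are then routine.

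**Example 3** (Gamma and negative binomial means). Let $Z$ be gamma with mean $\theta$ and shape $\eta$. Its density is proportional to $z^{-1}e^{-\eta T}$, where $T=z/\theta-\log(z/\theta)$, and $\dot l_{\theta,\eta}=\eta(z-\theta)/\theta^2$. For bounded $\varphi$, the expectation of $(Z-\theta)\varphi(T)$ is proportional to

$$\int_0^\infty\varphi(T(z))e^{-\eta T(z)}T'(z)\,dz.$$

This vanishes because $T\to\infty$ at both ends. Hence Condition S holds and $\alpha^*=0$.

Now let $Z$ be negative binomial with mean $\theta$ and shape $\eta$. The score $\dot l_{\theta,\eta}=\eta(z-\theta)/\{\theta(\eta+\theta)\}$ again has mean zero under every shape, so $i_{\theta\eta}\equiv0$. For $z\ge1$,

$$\partial_\eta\{l_{\theta,\eta}(z)-l_{\theta,\eta}(0)\}=\sum_{j=0}^{z-1}\Big(\frac1{\eta+j}-\frac1{\eta+\theta}\Big)$$

is a nonzero rational function of $\eta$. The likelihood ratios therefore separate $0$ from every other point, and $\{0\}\in\mathcal G_\theta$. Since $\dot l_{\theta,\eta}(0)=-\eta/(\eta+\theta)$ depends on $\eta$, Condition S fails and $\alpha^*=1/2$.

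**Example 4** (Normal variance). Let $Z\sim N(\eta,\theta)$. The parameters are orthogonal, $\mathcal G_\theta$ is generated by $Z$, and $\dot l_{\theta,\eta}$ depends on $\eta$. This is case (b), and (2.2) holds. For $\alpha<1/2$ the exact worst-case rate is $n^{-\alpha}$. If the roles of mean and variance are interchanged, reflection gives Condition S and $\alpha^*=0$.

**Example 5** (Partly linear exponential families). Let a response $R$ have natural parameter $\theta W+\eta$ and cumulant function $A$, where $W=\pm1$ with equal probabilities. Take $Z=(W,R)$. This is a version of the second example of Wong and Severini (1991). Here

$$i_{\theta\eta}=\tfrac12\{A''(\eta+\theta)-A''(\eta-\theta)\}.$$

For logistic and Poisson responses this is not identically zero, so $\alpha^*=\infty$. For a normal response, $\mathcal G_\theta$ is generated by $R-\theta W$ and $\dot l_{\theta,\eta}-\dot l_{\theta,\eta'}=W(\eta'-\eta)$. Condition S then holds, and $\alpha^*=0$.

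## 4. Technical proofs

The letters $C$ and $c$, without subscripts or arguments, denote positive constants that may change from line to line.

We begin with two consequences of A1 and A2. Suppose that $\theta_n\to\theta$, that $g_n\to g$ pointwise, and that $|g_n|\le C(1+M^2)$. Then

$$E_{\theta_n,\lambda}\,g_n\to E_{\theta,\lambda}\,g.\tag{4.1}$$

Indeed, the contribution of $\{M>b\}$ is uniformly small for large $b$, because $q>2$. On the complement, use Scheffé's theorem and bounded convergence.

Next, with $\theta_s=\theta+s(\theta'-\theta)$,

$$p_{\theta',\lambda}-p_{\theta,\lambda}=\int_0^1(\theta'-\theta)^T\dot l_{\theta_s,\lambda}\,p_{\theta_s,\lambda}\,ds.\tag{4.2}$$

Integrating (4.2) and using (4.1), we obtain $E_{\theta,\lambda}\dot l_{\theta,\lambda}=0$.

**Lemma 1.** *Under A1–A3 there is a sequence $\delta_n\to0$ with the following property. With probability tending to one, every pair with $\Gamma_n(\theta,\lambda)\ge\Gamma_n(\theta_0,\lambda_n)-\varepsilon_n$ has $\theta$ within $\delta_n$ of $\theta_0$ and $\lambda$ within $\delta_n$ of $\lambda_0$.*

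**Proof.** This is Wald's argument. The functions $l_{\theta_0,\lambda_0}-l_{\theta,\lambda}$ depend continuously on an index in a compact set and have an integrable envelope. Their averages therefore converge uniformly to the Kullback–Leibler divergence $KL(\theta,\lambda)$. This is continuous and vanishes only at the true value. All pairs in the statement satisfy

$$KL(\theta,\lambda)\le KL(\theta_0,\lambda_n)+J_n(\lambda_n)+\varepsilon_n+o_p(1)=o_p(1)$$

uniformly, and the result follows by compactness. □

**Proof of Theorem 1.** Enlarge $\delta_n\to0$ so that $\sqrt n\,\delta_n=2^{j_n}$ with integers $j_n\to\infty$. Let $\Lambda_n$ be the closed $\delta_n$-ball about $\lambda_0$; it contains $\lambda_n$ for large $n$. For $|t|\le2^{j_n}$ define

$$Q_n(t)=n\max_{\lambda\in\Lambda_n}\Gamma_n(\theta_0+t/\sqrt n,\lambda),\qquad R_n(t)=Q_n(t)-Q_n(0)-t^T\Delta_n+\tfrac12t^TIt.$$

These functions are Lipschitz in $t$. We shall prove that

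$$E\sup_{|t|\le2^{j_n}}\frac{|R_n(t)|}{1+|t|^2}\to0.\tag{4.3}$$

Put
$$\omega_n=2\max\{|\dot l_{\theta,\lambda}-\dot l_0|:\ |\theta-\theta_0|\le\delta_n,\ \lambda\in\Lambda_n\}.$$
Then $\omega_n\le4M$ and $\omega_n\to0$ pointwise, so $\|\omega_n\|_q\to0$ under the true distribution. We shall use the Marcinkiewicz–Zygmund inequality for independent centered variables, in the form

$$E\Big|n^{-1/2}\sum\xi_i\Big|^q\le Cn^{-1}\sum E|\xi_i|^q.\tag{4.4}$$

*Step 1: the gradient at a fixed point.* Fix $t$ with $|t|<2^{j_n}$, and let $\theta=\theta_0+t/\sqrt n$. Let $T(y)\in C(\Lambda)$ be the function $\lambda\mapsto l_{\theta,\lambda}(y)-l_{\theta,\lambda_0}(y)$. The statistic $T$ generates $\mathcal G_\theta$. Write $T_i=T(Y_i)$.

Maximizing $\Gamma_n(\theta,\cdot)$ over the compact set $\Lambda_n$ is the same as maximizing the upper semicontinuous function $\sum T_i-nJ_n$. A maximizer $\tilde\lambda$ can therefore be chosen as a Borel function of $(T_1,\dots,T_n)$ [Brown and Purves (1973), Corollary 1].

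The differentiable function $t'\mapsto n\Gamma_n(\theta_0+t'/\sqrt n,\tilde\lambda)$ lies below $Q_n$ and touches it at $t$. So if $Q_n$ is differentiable at $t$, the two gradients agree. With $d_\lambda=\dot l_{\theta,\lambda}-\dot l_{\theta,\lambda_0}$, this gives

$$\nabla R_n(t)=\sqrt n\,E_nd_{\tilde\lambda}+\sqrt n(E_n-E)(\dot l_{\theta,\lambda_0}-\dot l_0)+\big(\sqrt n\,E\dot l_{\theta,\lambda_0}+It\big).\tag{4.5}$$

By (4.4), the second term has $L_q$ norm at most $C\|\omega_n\|_q$. For the third, put $\theta_s=\theta_0+s(\theta-\theta_0)$. By (4.2),

$$\sqrt n\,E\dot l_{\theta,\lambda_0}=-\sqrt n\int\dot l_{\theta,\lambda_0}(p_{\theta,\lambda_0}-p_0)\,d\mu=-\Big\{\int_0^1E_{\theta_s,\lambda_0}\big(\dot l_{\theta,\lambda_0}\dot l_{\theta_s,\lambda_0}^T\big)\,ds\Big\}t.$$

Hence, by (4.1), the third term is $o(1)|t|$ uniformly in $t$.

*Step 2: the term containing $\tilde\lambda$.* Let $\Pi_i$ be the conditional law of $Y_i$ given $T_i$ under the true distribution, and let $L=p_{\theta,\lambda_0}/p_0$. Condition S says that $E(d_\lambda L1_G)=0$ for every $G\in\mathcal G_\theta$. Thus $\Pi_i(d_\lambda L)=0$ almost surely.

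This holds simultaneously for all $\lambda$, because $\Lambda$ is separable, $d_\lambda$ is continuous in $\lambda$, and $E(ML)<\infty$. It follows that $\Pi_id_\lambda=\Pi_i\{d_\lambda(1-L)\}$, and so

$$\sup_{\lambda\in\Lambda_n}|\Pi_id_\lambda|\le\zeta_i:=\min\{\Pi_i(\omega_n|1-L|),\ \Pi_i\omega_n\}.$$

The $\zeta_i$ are i.i.d., with $\|\zeta_i\|_q\le\|\omega_n\|_q$. We have

$$|\sqrt n\,E_nd_{\tilde\lambda}|\le\Big|n^{-1/2}\sum\{d_{\tilde\lambda}(Y_i)-\Pi_id_{\tilde\lambda}\}\Big|+\Big|n^{-1/2}\sum(\zeta_i-E\zeta_i)\Big|+\sqrt n\,E\zeta_1.$$

Given $T_1,\dots,T_n$, the point $\tilde\lambda$ is fixed and the $Y_i$ are independent with laws $\Pi_i$. Apply (4.4) conditionally to the first term on the right and unconditionally to the second. Both have $L_q$ norm at most $C\|\omega_n\|_q$. For the last term, (4.2) and (4.1) give

$$\sqrt n\,E\zeta_1\le\sqrt n\int\omega_n|p_{\theta,\lambda_0}-p_0|\,d\mu\le|t|\sup_{|\theta'-\theta_0|\le\delta_n}E_{\theta',\lambda_0}(\omega_nM)=o(1)|t|.$$

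Returning to (4.5), we find constants $\kappa_n\to0$, not depending on $t$, such that

$$N_n(t):=\big(|\nabla R_n(t)|-\kappa_n|t|\big)_+\quad\text{satisfies}\quad\|N_n(t)\|_q\le\kappa_n.\tag{4.6}$$

Here $N_n(t)=0$ where the gradient does not exist. The definition of $N_n$ involves neither $\tilde\lambda$ nor the $\Pi_i$, and $N_n$ is jointly measurable in $t$ and the sample.

*Step 3: integration over $t$.* Morrey's inequality states that, for $q>k$ and a Lipschitz function $f$ on the ball $B$ of radius $r$ about the origin,

$$\sup_B|f-f(0)|\le Cr\Big(\frac1{|B|}\int_B|\nabla f|^q\Big)^{1/q}$$

[Evans and Gariepy (1992), Section 4.5.3]. Let $A_j^q$ be the average of $N_n^q$ over the ball of radius $2^j$, for $0\le j\le j_n$. By (4.6) and Fubini's theorem, $EA_j\le\kappa_n$. On that ball, $|R_n|\le C2^j(\kappa_n2^j+A_j)$. The supremum in (4.3) is therefore at most $C(\kappa_n+\sum_j2^{-j}A_j)$, which proves (4.3).

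*Step 4: conclusion.* Let $\hat t=\sqrt n(\hat\theta_n-\theta_0)$. By Lemma 1, with probability tending to one, $|\hat t|\le2^{j_n}$ and $Q_n(\hat t)\ge\max Q_n-n\varepsilon_n$. Comparison with $t=0$, using (4.3), gives $\hat t=O_p(1)$. Comparison with $t=I^{-1}\Delta_n$ then gives (2.1).

By Lemma 1 again, the likelihood ratio statistic equals $2\{\max Q_n-Q_n(0)\}$ with probability tending to one. This is $\Delta_n^TI^{-1}\Delta_n+o_p(1)$. □

The next two lemmas show what a failure of Condition S implies. In both, $\theta$ is a fixed interior point and is omitted from the notation. For a finite set $U$ of nuisance values and positive weights $w=(w_u)$, let

$$s_w=\sum_{u\in U}w_up_u\dot l_u\Big/\sum_{u\in U}w_up_u$$

be the $\theta$-score of the corresponding mixture.

**Lemma 2.** *Assume A1 and A2. If $\int s_wp_v\,d\mu=0$ for all finite $U$, all positive $w$ and all $v\in U$, then Condition S holds.*

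**Proof.** Fix $U$. Let $w$ be the uniform probability on $U$, let $p_w=\sum w_up_u$, and let $E_w$ be expectation under $p_w$. Put $R_u=p_u/p_w$ and $\dot R_u=R_u(\dot l_u-s_w)$. The vector $R=(R_u)$ is bounded, and $\sum w_uR_u=1$. For small $e\in\mathbb R^U$,

$$s_{w+e}-s_w=\frac{\sum e_u\dot R_u}{1+\sum e_uR_u}.$$

By assumption, the product of this expression with $R_v$ has $E_w$-mean zero. Expanding in powers of $e$, we obtain

$$E_w\Big[R_v\Big(\sum e_uR_u\Big)^j\sum e_u\dot R_u\Big]=0,\qquad j\ge0.$$

For a polynomial $\varphi$ on $\mathbb R^U$, put $\mathcal D\varphi=\sum_u\partial_u\varphi(R)\dot R_u$. Powers of linear forms span the polynomials, so $E_w(R_v\mathcal D\varphi)=0$ for all $\varphi$ and $v$. Averaging over $v$ gives $E_w\mathcal D\varphi=0$.

Apply the last identity to the polynomial $x\mapsto x_v\varphi(x)$. By the product rule,

$$E_w\{\dot R_v\varphi(R)\}=-E_w(R_v\mathcal D\varphi)=0.$$

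Since $R$ is bounded and $R_v>0$, it follows that $E_w(\dot l_v-s_w\mid R)=0$. Hence $\int_G(\dot l_v-\dot l_{v'})p_{v''}\,d\mu=0$ for all $v,v',v''\in U$ and $G\in\sigma(R)$.

As $U$ ranges over the finite sets containing $v,v',v''$, the union of these $\sigma$-fields is an algebra generating $\mathcal G_\theta$. The identity therefore extends to $\mathcal G_\theta$. □

Conditions B1 and B2 are assumed from here on.

**Lemma 3.** *Suppose that Condition S fails for the base family at $\theta$. Then there are a finite set $U\subset H$, a point $\eta_0\in U$ and constants $c_u$ such that the maximizer $u(z)$ of $l_u(z)-c_u$ over $U$ is a.e. unique and*

$$E_{\eta_0}\dot l_{u(Z)}(Z)\ne0.$$

**Proof.** By Fubini's theorem, the maximizer is a.e. unique for Lebesgue almost every vector $(c_u)$. Suppose that the expectation always vanishes.

Take $c_u=-\log w_u-G_u$, with independent standard Gumbel variables $G_u$. For fixed $z$, the probability that $u(z)=u$ is $w_up_u(z)/\sum_vw_vp_v(z)$ [McFadden (1974)]. Averaging over the $G_u$ gives $E_{\eta_0}s_w=0$ for all $U$, $w$ and $\eta_0\in U$. By Lemma 2, Condition S holds, which is a contradiction. □

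**Lemma 4.** *On an admissible class, every $\varepsilon_n$-MLE is consistent and*

$$\hat\theta_n-\theta_0=\{I^{-1}+o_p(1)\}\{E_n\dot l_{\theta_0,\hat\lambda_n}+o_p(n^{-1/2})\}.\tag{4.7}$$

*If the class has index $\alpha\ne1/2$, then $|\hat\theta_n-\theta_0|+\|\hat\lambda_n-\lambda_0\|_2=O_p(r_n)$.*

**Proof.** Consistency follows from Lemma 1. Move $\hat\theta_n$ a distance $h=\max(\varepsilon_n^{1/2},n^{-1})$ along the gradient of $\gamma_n(\cdot,\hat\lambda_n)$. Taylor's formula gives
$$h|E_n\dot l_{\hat\theta_n,\hat\lambda_n}|\le\varepsilon_n+Ch^2E_nD,$$
so $E_n\dot l_{\hat\theta_n,\hat\lambda_n}=o_p(n^{-1/2})$. By the uniform law of large numbers and consistency, the $\theta$-Hessian of $\gamma_n(\cdot,\hat\lambda_n)$ tends to $-I$ uniformly on the segment from $\theta_0$ to $\hat\theta_n$. This proves (4.7).

For the rate we use Theorem 1 of Wong and Shen (1995). Let $\mathcal H$ be the Hellinger bracketing entropy of a model. That theorem provides positive constants $c_1,\dots,c_4$ such that, if

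$$\int_{\varepsilon^2/2^8}^{\sqrt2\varepsilon}\mathcal H^{1/2}(u/c_3)\,du\le c_4\sqrt n\,\varepsilon^2,\tag{4.8}$$

then the following holds with probability at least $1-4e^{-c_2n\varepsilon^2}$: every density at Hellinger distance at least $\varepsilon$ from $p_0$ has likelihood ratio below $e^{-c_1n\varepsilon^2}$.

The function $p(z;\theta,\eta)^{1/2}$ is Lipschitz in $(\theta,\eta)$, with the square integrable constant $CD\bar p^{1/2}$. Hence $\mathcal H(u)\le Cu^{-1/\alpha}$ for small $u$, and (4.8) holds when $\varepsilon$ is a large multiple of $r_n$.

By B2 and compactness, the Hellinger distance in the base family is at least a constant times the Euclidean distance. Integrating over $x$, the squared Hellinger distance from $p_{\theta,\lambda}$ to $p_0$ is at least $c(|\theta-\theta_0|^2+\|\lambda-\lambda_0\|_2^2)$. □

**Proof of Theorem 2(a) and of the upper bounds.** For (a), let $G$ belong to the $\sigma$-field $\mathcal G_\theta$ of the model for $(X,Z)$. Every $x$-section of $G$ belongs to the corresponding $\sigma$-field of the base family, since this is true of the generating sets. By Fubini's theorem, Condition S passes from the base family to the full model, and Theorem 1 applies.

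The upper bound in (c) is contained in Lemma 4.

In (b), Taylor's formula and $i_{\theta\eta}\equiv0$ give $|E\dot l_{\theta_0,\lambda}|\le C\|\lambda-\lambda_0\|_2^2$. At $\lambda=\hat\lambda_n$ this is $O_p(r_n^2)$. Also, each coordinate of the class $\{\dot l_{\theta_0,\lambda}\}$ has $L_2$ bracketing entropy $O(u^{-1/\alpha})$, because
$$|\dot l_{\theta_0,\lambda}-\dot l_{\theta_0,\lambda'}|\le CD(z)|\lambda(x)-\lambda'(x)|.$$

If $\alpha>1/2$, the square root of this entropy is integrable, so the class is Donsker [Ossiander (1987)]. Since $r_n^2=o(n^{-1/2})$, we obtain $E_n\dot l_{\theta_0,\hat\lambda_n}=E_n\dot l_0+o_p(n^{-1/2})$. Efficiency follows from (4.7).

If $\alpha<1/2$, take nested partitions of $\Lambda$ with widths at most $2^{-i}$ and log-cardinalities $O(2^{i/\alpha})$, stopping at $2^{-i}\asymp n^{-\alpha}$. Fix a coordinate of the score. Let $\mathcal F_n$ consist of its pointwise suprema and infima over the sets of the last partition. For this coordinate,

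$$\sup_\lambda|(E_n-E)\dot l_{\theta_0,\lambda}|\le\max_{f\in\mathcal F_n}|(E_n-E)f|+Cn^{-\alpha}.$$

The class $\mathcal F_n$ has envelope $F=CD$ and bracketing entropy $\mathcal H_n(u)\le C\min(u^{-1/\alpha},n)$. By Theorem 2.14.2 of van der Vaart and Wellner (1996),

$$E\max_{f\in\mathcal F_n}|(E_n-E)f|\le Cn^{-1/2}\int_0^{\|F\|_2}\{1+\mathcal H_n(u)\}^{1/2}\,du=O(n^{-\alpha}).$$

As $r_n^2=n^{-\alpha}$, (4.7) gives the stated bound. □

For the lower bounds, $\lambda_0$ is a constant $\eta_0$, so that $X$ and $Z$ are independent. We build a finite class $\Lambda(n)$ suited to the sample size $n$, and put

$$G_n(\theta)=\max_{\lambda\in\Lambda(n)}\sum_{i=1}^n(l_{\theta,\lambda}-l_{\theta,\lambda_0})(Y_i).$$

The next lemma joins these classes into one that does not depend on $n$.

**Lemma 5.** *Let $a_n$ and $\rho_n$ be nonpositive powers of $n$, not both constant. For large $n$, let $\Lambda(n)$ be a finite class of left continuous, $H$-valued step functions with $|\lambda-\eta_0|\le C\rho_n1_{(0,a_n]}$. Suppose that $\Lambda(n)$ has width at most $w_n$ and log-cardinality at most $Cw_n^{-1/\alpha}$. Then there are $n_1<n_2<\cdots$ such that*

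$$\Lambda=\{\lambda_0\}\cup\bigcup_j\Lambda(n_j)$$

*is admissible and has index $\alpha$, and every $\varepsilon_n$-MLE over $\Theta\times\Lambda$ satisfies*

$$P\{\hat\lambda_n\in\Lambda(n)\ \text{or}\ G_n(\hat\theta_n)\le1\}\to1\quad\text{along }n=n_j.\tag{4.9}$$

*If $a_n=1$ and the widths are taken in the supremum norm, then $\Lambda$ has uniform index $\alpha$.*

**Proof.** Choose $n_j\ge2^j$ inductively, so large that two requirements are met. The first is $n_{j-1}a_{n_j}\rho_{n_j}\le1/j$. The second is that at $n=n_j$, with probability at least $1-1/j$,

$$\max_\theta\gamma_n(\theta,\lambda)<\gamma_n(\theta_0,\lambda_0)-n^{-1}$$

for each of the finitely many $\lambda\ne\lambda_0$ in the earlier classes. This is possible by identifiability and the uniform law of large numbers.

Any sequence of distinct members of $\Lambda$ converges to $\lambda_0$, pointwise and in $L_2$. Hence $\Lambda$ is admissible.

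Given $\varepsilon$, all classes after the first $O(\log(2/\varepsilon))$ form, together with $\lambda_0$, a single set of width at most $\varepsilon$. Keep each remaining class whole if $w_{n_j}\le\varepsilon$. Otherwise split it into singletons, of which there are at most $\exp(C\varepsilon^{-1/\alpha})$. This proves the entropy statements.

Now let $n=n_j$. By the second requirement, with probability tending to one, $\hat\lambda_n$ equals $\lambda_0$, lies in $\Lambda(n)$, or lies in a later class. In the first and third cases,

$$G_n(\hat\theta_n)\le n\varepsilon_n+C\rho_{n_{j+1}}\sum_{i=1}^nD(Z_i)1\{X_i\le a_{n_{j+1}}\}.$$

The right side is $o_p(1)$ by the first requirement. □

The main construction lets the likelihood choose a separate nuisance value for most of the observations in an interval. A budget forces these choices to follow a prescribed rule. The ingredients are as follows.

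- A finite set $U$ of labels, with real functions $f_u(z)$ and $\mathbb R^k$-valued functions $\dot f_u(z)$, all bounded by $CD$.
- Costs $c(\xi,u)\ge0$ with $\min_uc(\xi,u)=0$. They are constant in $\xi$ on $(0,\beta]$ and on $(\beta,1]$, where $\beta$ is rational.
- Sequences $a_n$ and $\rho_n$ as in Lemma 5, with $na_n\rho_n\to\infty$ and $na_n\le C(a_n^{1/2}\rho_n)^{-1/\alpha}$.
- Points $\eta_{n,u}\in H$ with $|\eta_{n,u}-\eta_0|\le C\rho_n$ such that, uniformly in $\theta$, $u$ and $z$,

$$\begin{aligned}|l_{\theta,\eta_{n,u}}-l_{\theta,\eta_0}-\rho_nf_u|&\le C\rho_nD\,\{|\theta-\theta_0|+o(1)\},\\ |\dot l_{\theta_0,\eta_{n,u}}-\dot l_0-\rho_n\dot f_u|&\le o(\rho_n)D.\end{aligned}\tag{4.10}$$

**Lemma 6.** *Let $\xi$ be uniform on $(0,1]$ and independent of $Z\sim p(\cdot;\theta_0,\eta_0)$. Suppose that the maximizer $u^*=u^*(\xi,Z)$ of $f_u(Z)-c(\xi,u)$ is almost surely unique, and that*

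$$g:=Ef_{u^*}(Z)>0,\qquad v:=E\dot f_{u^*}(Z)\ne0.$$

*Then there are an admissible class of index $\alpha$, which has uniform index $\alpha$ if $a_n=1$, and a subsequence along which every $\varepsilon_n$-MLE satisfies*

$$E_n\dot l_{\theta_0,\hat\lambda_n}=E_n\dot l_0+a_n\rho_nv_n,\qquad P(|v_n-v|\le|v|/2)\to1.\tag{4.11}$$

**Proof.** *The class.* Let $N=na_n$ and $\bar c=Ec(\xi,u^*)$. Let $K\ge1$ be a constant to be chosen below. Divide $(0,a_n]$ into $m$ equal cells, where $\beta m$ is an integer and $m/N\to K$. On each cell, the cost $c(x/a_n,u)$ of a label $u$ is constant.

Consider all labelings of the cells whose total cost is at most $N(\bar c+1/K)$. Each defines a function equal to $\eta_{n,u}$ on the cells labeled $u$, and to $\eta_0$ on $(a_n,1]$. Let $\Lambda(n)$ be the class of these functions.

Its width is $O(a_n^{1/2}\rho_n)$, in the supremum norm as well if $a_n=1$, and its log-cardinality is $O(N)$. Lemma 5 supplies $\Lambda$ and a subsequence, along which we now work. In the rest of the proof, $C$ does not depend on $K$.

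*Two laws of large numbers.* Let $\sum'$ run over the observations with $X_i\le a_n$. Put $\xi_i=X_i/a_n$ and $u_i^*=u^*(\xi_i,Z_i)$. By Chebyshev's inequality, $N^{-1}\sum'\varphi(\xi_i,Z_i)\to_PE\varphi(\xi,Z)$ whenever $|\varphi|\le CD$.

Call an observation *crowded* if its cell contains another observation. The sum of $D(Z_i)$ over crowded observations is at most

$$\sum_{i\ne j}D(Z_i)\,1\{X_i\text{ and }X_j\text{ lie in the same cell}\}.$$

This has mean at most $CN^2/m$ and variance at most $C(N^2/m+N^3/m^2)=O(N)$. Therefore

$$\sum_{\text{crowded}}D(Z_i)\le N\{C/K+o_p(1)\}.\tag{4.12}$$

*The estimate lies in $\Lambda(n)$.* Give the label $u_i^*$ to each cell that contains the single observation $i$. Give a label of cost zero to every other cell. The total cost is at most $\sum'c(\xi_i,u_i^*)=N\{\bar c+o_p(1)\}$, so this labeling is allowed with probability tending to one.

By (4.10), (4.12) and the consistency of $\hat\theta_n$,

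$$G_n(\hat\theta_n)\ge\rho_n\Big[{\sum}'f_{u_i^*}(Z_i)-N\{C/K+o_p(1)\}\Big]=N\rho_n\{g-C/K+o_p(1)\}.\tag{4.13}$$

For large $K$ this tends to infinity. By (4.9), $\hat\lambda_n\in\Lambda(n)$ with probability tending to one.

*The estimate follows the rule $u^*$.* Let $\hat u_i$ be the label that $\hat\lambda_n$ gives to the cell of $X_i$. At $\hat\theta_n$, the function $\hat\lambda_n$ attains $G_n$ to within $n\varepsilon_n$. Thus (4.10) and (4.13) give

$${\sum}'\{f_{u_i^*}(Z_i)-f_{\hat u_i}(Z_i)\}\le N\{C/K+o_p(1)\}.$$

The budget and (4.12) give

$${\sum}'\{c(\xi_i,\hat u_i)-c(\xi_i,u_i^*)\}\le N\{C/K+o_p(1)\}.$$

Let $\delta(\xi,z)$ be the difference between the two largest of the numbers $f_u(z)-c(\xi,u)$, $u\in U$. It is almost surely positive. Adding the last two displays,

$${\sum}'\delta(\xi_i,Z_i)\,1\{\hat u_i\ne u_i^*\}\le N\{C/K+o_p(1)\}.$$

For any $\tau>0$ we have $D\le D1\{\delta\le\tau D\}+\delta/\tau$. Hence

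$$N^{-1}{\sum}'|\dot f_{\hat u_i}(Z_i)-\dot f_{u_i^*}(Z_i)|\le CE[D1\{\delta\le\tau D\}]+\frac C{\tau K}+o_p(1).$$

Choose $\tau$ small, and then $K$ large, so that the two constant terms sum to less than $|v|/4$. Since $N^{-1}\sum'\dot f_{u_i^*}(Z_i)\to_Pv$, the second line of (4.10) gives (4.11). □

Combining (4.11) with (4.7) has two consequences.

- If $\sqrt n\,a_n\rho_n\to\infty$, the error reaches the order $a_n\rho_n$.
- If $a_n\rho_n=n^{-1/2}$, then along the subsequence
$$v^TI\sqrt n(\hat\theta_n-\theta_0)\ge v^T\Delta_n+|v|^2/2+o_p(1).$$

In either case, $\sqrt n(\hat\theta_n-\theta_0)$ does not converge in law to $N(0,I^{-1})$.

**Proof of the lower bound in Theorem 2(b).** Let Condition S fail at $\theta_0$, and take $U$, $\eta_0$ and $(c_u)$ from Lemma 3. Subtract a constant so that $\min c_u=0$. The set $U$ has at least two points, since $E\dot l_0=0$. Put

$$f_u=l_{\theta_0,u}-l_{\theta_0,\eta_0},\quad\dot f_u=\dot l_{\theta_0,u}-\dot l_0,\quad\eta_{n,u}=u,\quad\rho_n=1,\quad a_n=n^{-2\alpha/(2\alpha+1)}.$$

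Then (4.10) holds and $na_n=a_n^{-1/(2\alpha)}$. If the costs $(c_u)$ are used for all $\xi$, the quantities in Lemma 6 take values $g_1$ and $v_1\ne0$. However, $g_1$ may fail to be positive.

To correct this, take a second cost vector $(c'_u)$ with $c'_{\eta_0}=0$. Choose its other entries small and positive, and such that the maximizer is a.e. unique. Let $g_2$ and $v_2$ be the corresponding values. Under these costs the selected label satisfies $f_u\ge c'_u\ge0$. It differs from $\eta_0$ with positive probability, because $P(f_u>0)>0$ for $u\ne\eta_0$. Hence $g_2>0$.

Use $(c_u)$ on $(0,\beta]$ and $(c'_u)$ on $(\beta,1]$. Then

$$g=\beta g_1+(1-\beta)g_2,\qquad v=\beta v_1+(1-\beta)v_2.$$

We have $g>0$ for all small $\beta$, and $v=0$ for at most one $\beta$. So Lemma 6 applies with a suitable rational $\beta$. Finally, $\sqrt n\,a_n\to\infty$ if $\alpha<1/2$, and $a_n=n^{-1/2}$ if $\alpha=1/2$. □

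**Proof of the lower bound in Theorem 2(c).** Choose an interior point $(\theta_0,\eta_0)$ and a unit vector $e$ with $i_{\theta\eta}e\ne0$ there. Let $s$ and $\dot s$ be the derivatives of $l$ and $\dot l$ in the $\eta$-direction $e$ at this point. Then $Es=0$, $Es^2>0$ and $E\dot s=-i_{\theta\eta}e$.

Let $m=\lceil n^{1/(2\alpha+1)}\rceil$ if $\alpha\ge1/2$, and $m=n$ otherwise. In both cases,

$$m^{-\alpha}\le r_n,\qquad m^{-\alpha}(m/n)^{1/2}\asymp r_n^2.$$

Divide $(0,1]$ into $m$ equal cells. For a small constant $b>0$, let $\Lambda(n)$ consist of the functions

$$\lambda=\eta_0+b(r_n+m^{-\alpha}\sigma)e,$$

where $\sigma$ equals $0$ or $1$ on each cell. This class has $2^m$ members, and width $bm^{-\alpha}$ in the supremum norm. Apply Lemma 5 with $a_n=1$ and $\rho_n=r_n$.

Let $S_j$ be the sum of $s(Z_i)$ over the $j$th cell. Then $ES_j=0$, $ES_j^2=(n/m)Es^2$ and $ES_j^4\le C(n/m)^2$. By Hölder's inequality, $E(S_j)_+\ge c(n/m)^{1/2}$. By the Efron–Stein inequality, $\sum_j(S_j)_+$ has variance $O(n)$. It therefore exceeds $c(nm)^{1/2}$ with probability tending to one.

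Taking $\sigma=1$ exactly on the cells with $S_j>0$, we obtain from Taylor's formula

$$\begin{aligned}G_n(\theta_0)&\ge br_n\sum_is(Z_i)+bm^{-\alpha}\sum_j(S_j)_+-Cb^2r_n^2\sum_iD(Z_i)\\&\ge nr_n^2\{cb-Cb^2+o_p(1)\}.\end{aligned}$$

Fix $b$ so that $cb-Cb^2>0$. We now consider the two alternatives in (4.9).

Suppose that $G_n(\hat\theta_n)\le1$. Since $nr_n^2\to\infty$ and
$$|G_n(\theta)-G_n(\theta_0)|\le Cr_n|\theta-\theta_0|\sum_iD(Z_i),$$
we must have $|\hat\theta_n-\theta_0|\ge cr_n$, outside an event of vanishing probability.

Suppose instead that $\hat\lambda_n\in\Lambda(n)$. Summing over the cells shows that $\max_\sigma|(E_n-E)(\sigma\dot s)|=O_p((m/n)^{1/2})$. Hence, uniformly on $\Lambda(n)$,

$$E_n\dot l_{\theta_0,\lambda}=-b\Big(r_n+m^{-\alpha}\int_0^1\sigma\Big)i_{\theta\eta}e+O_p(r_n^2+n^{-1/2}).$$

The first term has norm at least $br_n|i_{\theta\eta}e|$, and the remainder is $o_p(r_n)$. By (4.7), we again have $|\hat\theta_n-\theta_0|\ge cr_n$ outside an event of vanishing probability. This completes the proof of Theorem 2. □

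**Proof of Theorem 3.** Let Condition S fail at $\theta_0$. Write $s_\eta=\partial_\eta l_{\theta_0,\eta}$ and $\dot s_\eta=\partial_\eta\dot l_{\theta_0,\eta}$. By (2.2) and B2, each $s_\eta$ is a nonconstant affine function of $T_{\theta_0}$, and so generates $\mathcal G_{\theta_0}$.

If $E_{\theta_0}(\dot s_\eta\mid\mathcal G_{\theta_0})$ vanished for all interior $\eta$, integration in $\eta$ would give Condition S. So there is an interior $\eta_0$ at which, with $s=s_{\eta_0}$ and $\dot s=\dot s_{\eta_0}$, the vector measure

$$B\mapsto E[\dot s\,1\{s\in B\}]$$

is nonzero. Its total mass is $-i_{\theta\eta}=0$, so it is not concentrated at the origin. Hence there are $e\in\{-1,1\}$ and $t>0$ with $E[\dot s\,1\{es>t\}]\ne0$. By right continuity in $t$, we may also assume that $P(es=t)=0$.

Apply Lemma 6 with $U=\{0,1\}$ and

$$f_u=ues,\quad\dot f_u=ue\dot s,\quad c(\xi,u)=tu,\quad a_n=1,\quad\rho_n=n^{-\alpha},\quad\eta_{n,u}=\eta_0+\rho_nue.$$

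Condition (4.10) follows from B1, and $na_n=\rho_n^{-1/\alpha}$. Here $u^*=1\{es>t\}$, so $v\ne0$ and $g\ge tP(es>t)>0$. The two consequences stated after Lemma 6 complete the proof. □
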